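\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,xcolor,mdframed}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\definecolor{pale}{rgb}{0.94,0.97,1.0}
\mdfsetup{hidealllines=true,backgroundcolor=pale}
\newmdtheoremenv{theorem}{Theorem}
\newmdtheoremenv{proposition}[theorem]{Proposition}
\newmdtheoremenv{corollary}[theorem]{Corollary}
\newmdtheoremenv{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\method}{\texttt{Share-SC}}

\title{Exact Scaling Laws for Adaptive Self-Consistency\\ with Any Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

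\begin{document}
\maketitle

\begin{abstract}
Self-consistency (SC) answers a question by a plurality vote over responses sampled from a language model, and its adaptive variants move samples toward the questions that need them. We determine how much this can gain on a dataset. For datasets with power-law margins, we find the smallest possible error, including its leading constant, for every number $r$ of sampling rounds, under a hard budget and with unboundedly many possible answers. On a generic dataset, vanilla SC with $x$ samples per question has error $e(x)\asymp x^{-1/2}$. We prove that the optimal error on a large pool of questions is $(\kappa_r+o(1))\,e(x)^{2-2^{1-r}}$, where $\kappa_r$ is explicit and depends on neither the model nor the dataset. It is attained by \method{}, which doubles its spending in each round and divides it in proportion to a closed-form function of the vote counts. With unlimited rounds the optimum is $(\kappa_\infty+o(1))\,e(x)^2$, so no policy achieves exponential decay. To reach this optimum, $(1+o(1))\log_2\log x$ rounds are necessary and sufficient. We show that $\kappa_\infty<9.61$, while an oracle that allocates in advance from the true answer probabilities has constant above $15.05$. On small pools, the optimal gain in samples equals the number of questions that share the budget.
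\end{abstract}

\section{Introduction}

Sampling many responses is one of the simplest ways to turn computation into accuracy for a large language model (LLM). \emph{Self-consistency} (SC) does so by returning the most frequent final answer \citep{wang23}. Most questions are settled by a few samples, which has led to adaptive variants that stop early or share one budget among many questions \citep{aggarwal23,li24,liu26,wang26}. These methods are compared by how many samples they need to match vanilla SC on a benchmark.

\citet{feng26} proposed a model in which this comparison can be studied. The difficulty of a question is its \emph{margin} $m=(\sqrt{p_1}-\sqrt{p_2})^2$, where $p_1\ge p_2$ are the two largest answer probabilities, and a dataset induces a distribution of margins. Using $e^{-mx}$ as a proxy for the error after $x$ samples, they obtain on generic datasets the rate $x^{-1/2}$ for vanilla SC and the rate $x^{-1}$ for an oracle that allocates samples in advance. For dynamic allocation they appeal to exponential guarantees for individual questions, and they propose the heuristic \texttt{Blend-ASC}. Their experiments also suggest that dynamic allocation beats the oracle, and that it tolerates both batched generation and smaller groups of questions.

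This leaves open what the best adaptive method can achieve on a dataset. The answer depends on three resources: the average number of samples per question, the number of rounds of parallel generation, and the number of questions in the pool that shares the budget. We give the asymptotically exact answer, outside a critical window of pool sizes. Our results concern the true error rather than a proxy, and our lower bounds hold even for policies that know the dataset distribution.

We make three contributions.
\begin{enumerate}[leftmargin=*]
\item \textbf{Exact law for $r$ rounds:} For every margin exponent and every fixed $r$, we give in closed form the number of vanilla votes that the best $r$-round policy is worth (Theorem~\ref{thm:rounds}).
\item \textbf{The limit of adaptivity:} We identify the optimal law with unlimited rounds and the number of rounds needed to reach it (Theorem~\ref{thm:full}). On generic datasets it squares the vanilla error, and it strictly beats the oracle (Corollary~\ref{cor:oracle}).
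\item \textbf{An optimal algorithm:} \method{} attains the $r$-round optimum on large pools. It respects a hard budget and needs no labels. The only property of the dataset that it uses is the margin exponent, which is $1/2$ for smooth datasets.
\end{enumerate}

\section{Self-Consistency as Budgeted Mode Estimation}

\textbf{Setup.} A \emph{question} is a ranked answer distribution $p=(p_1\ge p_2\ge\dots)$, padded with zeros if its support is finite. A \emph{dataset} $\cD$ is a probability distribution on questions. A \emph{pool} consists of $n$ independent questions drawn from $\cD$.

Voting uses only whether two responses agree. To express this, we give the answers independent uniform \emph{names} in $[0,1]$. A sample reveals the name of an answer drawn from $p$.

\textbf{Policies.} In each round, a policy chooses how many new samples to draw for each question, using all earlier samples and its own randomness. It may never draw more than $nx$ samples in total. After $r$ rounds it returns one name per question. We write $r=\infty$ when the number of rounds is unrestricted.

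\textbf{Error.} Fix $b\ge0$. Returning the mode costs nothing, and returning the $k$-th answer, for $k\ge2$, costs
\[
(\sqrt{p_1}-\sqrt{p_k})^{2b}.
\]
A name that belongs to no answer is treated as having $p_k=0$. The case $b=0$ is the mode-estimation error, which on questions whose mode is correct is the reducible error of \citet{feng26}. The case $b=1/2$ will describe accuracy on the whole dataset (Corollary~\ref{cor:accuracy}).

Let $e(N)$ be the expected loss of vanilla SC with $\lfloor N\rfloor$ samples per question. Let $\err_r(n,x)$ be the infimum of the expected loss per question over all $r$-round policies, including those that depend on $\cD$.

\section{The Vanilla Scaling Law on Datasets}

\textbf{Assumptions.} Put $m'=(\sqrt{p_1}-\sqrt{p_3})^2$, and let $G=(p_3,p_4,\dots)$ be the tail of the question. Throughout, we assume the following for some constants $a,A,c,C>0$.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
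\item $\P(m\le u)\sim Au^a$ as $u\to0$.
\item $\P(m\le u,\ m'\le v)\le Cu^av^c$ for all $u,v\in(0,1]$.
\item Almost surely $u^{-a}\P(m\le u\mid G)\to A_G$ as $u\to0$, and $\E A_G=A$.
\end{enumerate}
Condition (A1) is the power law of \citet{feng26}. Condition (A2) says that most near-ties involve only two answers. Condition (A3) prevents the tail from serving as a code for the margin, and it is used only in lower bounds.

\textbf{Examples.} Suppose there is a fixed finite number of answers, and $p$ has a continuous density on the closed ordered simplex that does not vanish identically on $\{p_1=p_2\}$. Then the assumptions hold with $a=1/2$. To see this, use the coordinates $(p_1-p_2,G)$ and note that $m\sim(p_1-p_2)^2/(2s)$ near a tie, where $s=p_1+p_2$. We therefore call $a=1/2$ the \emph{generic} case.

The three families of \citet{feng26} give $(p_1,p_2)$ a density proportional to $1$, $s^k$ or $m^k$, and leave the tail unspecified. Complete them by any tail with $p_3\le s/4$ that depends only on $s$ whenever $p_2\ge s/3$. The assumptions then hold with $a=1/2$, $1/2$ and $k+1/2$, respectively.

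\textbf{Baseline.} Let $Z$ be standard normal, with distribution function $\Phi$ and density $\varphi$. Define
\[
d=a+b,\qquad \mu(du)=au^{a-1}\,du,\qquad
c_*=\int_0^\infty u^b\,\Phi(-\sqrt{2u})\,\mu(du)=\frac{a\,\Gamma(d+\frac12)}{2\sqrt\pi\,d}.
\]

\begin{proposition}\label{prop:vanilla}
We have $e(N)\sim c_*AN^{-d}$ as $N\to\infty$. A policy that never gives a question more than $N$ samples has error at least $e(N)$.
\end{proposition}

All proofs are in Appendix~\ref{app:proofs}. \texttt{Blend-ASC} stops sampling a question once it has more than $16$ times the average number of samples. By Proposition~\ref{prop:vanilla}, it can therefore save at most a factor $16+o(1)$ in samples. We show next that two rounds already save an unbounded factor.

\section{Optimal Scaling Laws under Adaptive Allocation}

\subsection{A Fixed Number of Rounds}

The law is expressed through the function
\[
\Lambda(z)=\int_0^\infty\cosh(z\sqrt{2u})\,e^{-u}\,\mu(du)=\Gamma(1+a)\,{}_1F_1\!\left(a;\tfrac12;\tfrac{z^2}2\right).
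\]
Up to scale, this is the Bayes factor against an exact tie when the leader is $z$ standard deviations ahead. For $a=1/2$ it equals $\frac{\sqrt\pi}{2}e^{z^2/2}$.

Fix $r<\infty$, and define
\[
\sigma_j=1+a+\dots+a^{j-1},\qquad \beta_j=\frac{a^{r-j}}{\sigma_r},\qquad
\varepsilon_r=\frac da,\qquad \varepsilon_j=\frac{a\varepsilon_{j+1}}{1+a\varepsilon_{j+1}}\quad(j<r).
\]
For $j<r$ we have $\varepsilon_j<1$, and $J_j=\E\,\Lambda(Z)^{\varepsilon_j}$ is finite. Set
\begin{equation}\label{eq:M}
M_1=\beta_1x,\qquad M_{j+1}=\frac{\beta_{j+1}\,x\,M_j^{a}}{A\,J_j^{1/\varepsilon_j}},\qquad N_r^*(x)=M_r .
\end{equation}
Thus $N_r^*(x)$ is an explicit constant times $x^{\sigma_r}$.

\begin{theorem}\label{thm:rounds}
Fix $r<\infty$ and $\eta>0$, and let $x\to\infty$ with $n=n(x)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $n$, $\ \err_r(n,x)\ge(1-o(1))\,e\big(\min\{N_r^*(x),\,nx\}\big)$.
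\item If $n\ge x^{\sigma_r-1+\eta}$, then $\err_r(n,x)\sim e(N_r^*(x))$, and \method{} attains this error.
\item If $n\le x^{\sigma_r-1-\eta}$, then $\err_r(n,x)\sim e(nx)$.
\end{enumerate}
\end{theorem}

In words, $x$ optimally allocated samples per question are worth $\min\{N_r^*(x),nx\}$ vanilla votes. On a small pool, the best policy performs as if each question received the entire budget.

\textbf{Idea of the proof.} Follow a question whose top two answers are exactly tied. Suppose it has $N_j$ samples and standardized lead $Z_j$ after round $j$. The dataset produces this history about $AN_j^{-a}\Lambda(Z_j)$ times as often as the tie does. Hence round $j+1$ costs about $A\,\E[N_{j+1}N_j^{-a}\Lambda(Z_j)]$ per question, and the final error is about $c_*A\,\E[N_r^{-d}]$. One application of H\"older's inequality per round links these quantities and gives \eqref{eq:M}.

\subsection{Unlimited Rounds}

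If $a\ge1$, then $\sigma_r\to\infty$, so enough rounds on a large enough pool beat every power law. For $a<1$ there is a limiting law, whose constant comes from a Brownian testing problem.

Let $\nu$ be the symmetric measure on $\mathbb R$ under which $\vartheta^2/2$ has distribution $\mu$. A \emph{test} observes $X_t=\vartheta t+W_t$, where $W$ is a standard Brownian motion. It stops at a possibly randomized stopping time $\tau$ and announces a sign $D$. Define
\[
\cL=\int\Big(\frac{\vartheta^2}2\Big)^{b}\,\P_\vartheta(D\ne\sgn\vartheta)\,\nu(d\vartheta),\qquad
\cC=\int\E_\vartheta[\tau]\,\nu(d\vartheta),\qquad
K=\inf\{\cC:\cL\le c_*\}.
\]
The constant $K$ depends only on $a$ and $b$.

\begin{theorem}\label{thm:full}
Let $a<1$. Then $0<K<\infty$, and the three estimates of Theorem~\ref{thm:rounds} hold for $r=\infty$ with
\[
\sigma_\infty=\frac1{1-a},\qquad N_\infty^*(x)=\Big(\frac{x}{AK}\Big)^{1/(1-a)}.
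\]
In case (ii), the optimum is attained with $(1+o(1))\log_{1/a}\log x$ rounds by a policy that knows only $a$, $b$ and $A$. Every policy with error $O(e(N^*_\infty(x)))$ needs at least $\log_{1/a}\log x-O(1)$ rounds.
\end{theorem}

The exponential guarantee in Corollary 4 of \citet{feng26} holds the questions fixed while the target error tends to zero. Theorem~\ref{thm:full} shows that, when $a<1$, no policy retains such a rate after averaging over the dataset.

\subsection{From the Lower Bound to an Algorithm: \method{}}

Equality in H\"older's inequality prescribes the allocation. For a batch of samples whose two largest counts are $Y_{(1)}\ge Y_{(2)}$, define its \emph{score}
\[
z=\sqrt2\,\Big(\sqrt{Y_{(1)}}-\sqrt{Y_{(2)}}\Big).
\]
Then $z^2/2$ is the batch size times the empirical margin. Let $\ell=\log x$.

\begin{mdframed}
\textbf{\method{}.} In round $1$, draw $\lfloor\beta_1x\rfloor$ samples for every question. For $j=1,\dots,r-1$:
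\begin{enumerate}[leftmargin=*,nosep]
\item Retire each question whose latest batch has score $z>\ell$.
\item Give each remaining question, whose latest batch has size $N$ and score $z$, the weight
\[
w=\left(\frac{N^a}{\Lambda(\min\{z,\ell^{1/4}\})}\right)^{1-\varepsilon_j}.
\]
\item In round $j+1$, draw $\lfloor\lambda_jw\rfloor$ fresh samples for it, where $\lambda_j=\beta_{j+1}nx/\sum w$. Retire it if this number is zero.
\end{enumerate}
For each question, return the plurality vote of its last nonempty batch.
\end{mdframed}

\textbf{Hard budget and no tuning.} Since $\sum_j\beta_j=1$, the budget is never exceeded. The normalization by $\sum w$ removes any need to know $A$. For $a=1/2$ and $b=0$, the rounds receive budgets in the ratio $1:2:4:\cdots$. Apart from the cutoffs, the weights are $(\sqrt N e^{-z^2/2})^{\gamma}$, where $\gamma=\frac23,\frac67,\frac{14}{15},\dots$ counting back from the last round.

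With two answers, $\sqrt Ne^{-z^2/2}$ is, up to a constant, the normal approximation of the PPR-1v1 statistic \citep{jain22} that \texttt{Blend-ASC} uses to rank questions. The optimal policy divides the budget in proportion to a power of this statistic.

\textbf{Related work.} Sequential mode identification for a single question is studied by \citet{shah20}, \citet{jain22}, \citet{huang26} and \citet{ota26}. Budgets shared across questions are handled by knowledge-gradient and two-stage rules in \citet{liu26}, by water-filling in \citet{lilong26}, and by learned gains in \citet{wang26}. The exponent $a/(1-a)$ is not new. \citet{feng26} derive it for their oracle, and an exponent of this form appears on the logarithmic scale for adaptive rollouts under token budgets \citep{pareto26}. In thresholding bandits, \citet{ouhamma21} come within a constant factor of a fixed-allocation oracle and observe that adaptive rules can beat it.

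The Brownian sign test goes back to \citet{chernoff61} and \citet{bather62}. \citet{lai88} used it to obtain asymptotically Bayes tests in one-parameter exponential families. For two answers and a smooth prior, the reduction to this test in Theorem~\ref{thm:full} is therefore classical. What that theorem adds is arbitrary answer sets, a hard shared budget and the round complexity.

Multistage tests are studied by \citet{hald69} for continuous priors and by \citet{bartroff07} for simple hypotheses. Exponents of the form $2-2^{1-r}$ and doubly logarithmic round counts also occur in batched bandits \citep{perchet16}. To our knowledge, the exact law \eqref{eq:M}, the optimality of proportional allocation and the dependence on the pool size are new.

\section{Consequences for Generic Datasets}

\textbf{Universal constants.} Let $a=1/2$ and $b=0$. Then $A$ cancels when the optimal error is written in terms of the vanilla error. On a large pool,
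\[
\err_r(n,x)\sim\kappa_r\,e(x)^{2-2^{1-r}},\qquad
\kappa_r=\prod_{j=1}^r\beta_j^{-2^{j-r-1}}\ \prod_{j=1}^{r-1}\Big(\pi\,(1-\varepsilon_j)^{-1/(2\varepsilon_j)}\Big)^{2^{j-r}},
\]
where $\beta_j=2^{j-1}/(2^r-1)$ and $\varepsilon_j=1/(2^{r-j+1}-1)$. Table~\ref{tab:constants} lists the first values.

\begin{table}[h]
\centering
\caption{\textbf{Optimal laws on a generic dataset.} The constants for $r=2,3,4$ are rounded.}
\label{tab:constants}
\begin{tabular}{cccc}
\toprule
Rounds & Optimal error & Budget to match $N$ vanilla votes & Critical pool size\\
\midrule
$1$ & $e(x)$ & $N$ & --\\
$2$ & $3.87\,e(x)^{3/2}$ & $\asymp N^{2/3}$ & $x^{1/2}$\\
$3$ & $8.45\,e(x)^{7/4}$ & $\asymp N^{4/7}$ & $x^{3/4}$\\
$4$ & $13.08\,e(x)^{15/8}$ & $\asymp N^{8/15}$ & $x^{7/8}$\\
$\infty$ & $\kappa_\infty\,e(x)^{2}$ & $\asymp N^{1/2}$ & $x$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Comparison with the oracle.} A \emph{fixed-allocation oracle} sees $p$, chooses a sample size $N(p)$ with $\E N(p)\le x$, and returns the vote. The next result proves, for generic datasets and large pools, the advantage of dynamic allocation that \citet{feng26} observed.

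\begin{corollary}\label{cor:oracle}
Let $a=1/2$, $b=0$ and $n\ge x^{1+\eta}$. Then $\err_\infty(n,x)\sim\kappa_\infty e(x)^2$ for a universal constant
\[
0<\kappa_\infty\le\tfrac{9\pi}{4}(2\pi)^{1/6}<9.61 .
\]
Every fixed-allocation oracle has error at least $(\kappa_{\mathrm{or}}-o(1))\,e(x)^2$, where
\[
\kappa_{\mathrm{or}}=4\sqrt{2\pi}\,\Gamma(\tfrac34)^2>15.05 .
\]
\end{corollary}

Both errors are of order $1/x$, so the oracle asymptotically needs at least $56\%$ more samples.

\textbf{Accuracy on the whole dataset.} The mode need not be correct. Let $g_k(p)$ be the probability, given $p$, that the $k$-th answer is correct, where correctness is independent of the names and samples given $p$. If a policy returns rank $\hat k$, its accuracy falls short of that of infinitely many votes by $\E[g_1-g_{\hat k}]$. This quantity includes the questions whose mode is wrong.

\begin{corollary}\label{cor:accuracy}
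Let $a=1/2$, and suppose $c(\sqrt{p_1}-\sqrt{p_k})\le g_1-g_k\le C(\sqrt{p_1}-\sqrt{p_k})$ for all $p$ and $k$. For $1\le r\le\infty$ and $n\ge x^{\sigma_r-1+\eta}$, the smallest accuracy shortfall of an $r$-round policy is $\Theta\big(x^{-(2-2^{1-r})}\big)$.
\end{corollary}

This is immediate from Theorems~\ref{thm:rounds} and~\ref{thm:full} with $b=1/2$. The hypothesis holds, for example, for a calibrated model ($g_k=p_k$) with a bounded number of options. For $r=1$ and two answers, the rate $1/x$ is known from the theory of voting ensembles \citep{lopes20}.

\section{Conclusion and Future Work}

We determined the optimal dataset-level error of self-consistency as a function of budget, rounds and pool size. On generic datasets, each additional round halves the distance between the scaling exponent and its limit, and the limit is the square of the vanilla error.

Our results are asymptotic, and we have not run experiments. We leave open the constant in the window $n=x^{\sigma_r-1+o(1)}$ and the exact value of $\kappa_\infty$. Datasets whose errors come mainly from many-way ties or very diffuse answer distributions violate (A2) and need a separate analysis.

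\newpage
\appendix
\noindent\textbf{\LARGE Appendix}

\section{Proofs}\label{app:proofs}

Throughout, $x\to\infty$, $\ell=\log x$, $s=p_1+p_2$ and $\theta=\sqrt{2m}$. The constants $c,C>0$ may change from line to line. A quantity is \emph{negligible} if it is $O(x^{-k})$ for every $k$. Losses are at most $1$, so events of negligible probability do not affect our error estimates.

We use two elementary facts. First, (A1) gives $\P(m\le u)\le Cu^a$ for all $u>0$, and $N^a$ times the law of $Nm$ converges vaguely to $A\mu$. Hence, for every continuous $F$ with $|F(u)|\le Ce^{-cu}$,
\begin{equation}\label{eq:abel}
N^a\,\E F(Nm)\longrightarrow A\int F\,d\mu\qquad(N\to\infty).
\end{equation}
Second, $\Lambda$ is even and increasing in $|z|$. By standard properties of ${}_1F_1$, it satisfies $\Lambda(z)\asymp(1+|z|)^{2a-1}e^{z^2/2}$ and $|(\log\Lambda)'(z)|\le C|z|$.

\subsection{One batch, and the proof of Proposition~\ref{prop:vanilla}}

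Consider a batch of size $1\le N\le x^{O(1)}$ with score $z$, and let $Y_k$ count the $k$-th answer. Call the batch \emph{typical} if $\sup_k|\sqrt{Y_k}-\sqrt{Np_k}|\le\ell/4$.

\begin{lemma}\label{lem:typical}
Uniformly in $p$, a batch is typical outside an event of negligible probability. On a typical batch, $|z-\theta\sqrt N|\le\ell$. If moreover its vote is not the mode, then $z\le\ell$, $Nm\le\ell^2$, and the loss is at most $(\ell^2/N)^b$.
\end{lemma}

\begin{proof}
For a binomial variable $Y$, the Chernoff bound and the inequality $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$ give
\begin{equation}\label{eq:root}
\P\big(|\sqrt Y-\sqrt{\E Y}|\ge t\big)\le2e^{-t^2}.
\end{equation}
Adapting the tail grouping of \citet{feng26}, merge the answers with $p_k<1/N$ into consecutive groups of mass in $[1/N,2/N)$, with at most one lighter remainder. Together with the unmerged answers, this leaves at most $N+1$ cells. Apply \eqref{eq:root} to each cell with $t=\ell/4-2$. A merged answer then has $\sqrt{Y_k}\le\sqrt2+t$ and $\sqrt{Np_k}\le1$, which proves the first claim.

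Order statistics are $1$-Lipschitz in the supremum norm, which gives the bound on $z$. If an answer $k\ne1$ wins, then $z\le\sqrt2(\sqrt{Y_k}-\sqrt{Y_1})\le\ell$ and $\sqrt N(\sqrt{p_1}-\sqrt{p_k})\le\ell/2$.
\end{proof}

Call a question \emph{clean} if $m'\ge x^{-1/4}$. By (A2),
\begin{equation}\label{eq:unclean}
\P(m\le u,\ p\text{ is not clean})\le Cu^ax^{-c}\qquad\text{for all }u>0.
\end{equation}
Let $\zeta=\sqrt2(\sqrt{Y_1}-\sqrt{Y_2})$.

\begin{lemma}\label{lem:gauss}
Let $p$ be clean, $N\ge\sqrt x$ and $Nm\le2\ell^2$. On a typical batch, answers $1$ and $2$ have the two largest counts, so $z=|\zeta|$, and
\[
\zeta=(Y_1-Y_2)/\sqrt{sN}+O(x^{-c}).
\]
The Kolmogorov distance between $\zeta$ and $\theta\sqrt N+Z$ is $O(x^{-c})$.
\end{lemma}

\begin{proof}
We have $Ns\ge Nm'\ge x^{1/4}$. Thus $\sqrt{Np_2}-\sqrt{Np_3}=\sqrt{Nm'}-\sqrt{Nm}>\ell/2$, which gives the first claim.

On a typical batch, $\sqrt{Y_1}+\sqrt{Y_2}=\sqrt{2sN}+O(\ell)$ and $\zeta=O(\ell)$. Therefore
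\[
\frac{Y_1-Y_2}{\sqrt{sN}}=\zeta\,\frac{\sqrt{Y_1}+\sqrt{Y_2}}{\sqrt{2sN}}=\zeta+O(\ell^2x^{-1/8}).
\]
By the same computation, the left side has mean $\theta\sqrt N+O(\ell^2x^{-1/8})$. Its variance is $1-(p_1-p_2)^2/s=1-O(m)$, and its independent summands are bounded by $x^{-1/8}$. The Berry--Esseen theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vanilla}]
Take $x=N$. By Lemma~\ref{lem:typical}, only questions with $Nm\le\ell^2$ matter, and their loss on a typical batch is at most $(\ell^2/N)^b$. By \eqref{eq:unclean} and Lemma~\ref{lem:gauss},
\[
e(N)=\E\big[m^b\,\Phi(-\sqrt{2Nm})\big]+O(\ell^{2d}N^{-d-c}).
\]
Now apply \eqref{eq:abel}.

The second claim is the classical optimality of the natural selection rule \citep{bahadur52}. Reveal to the policy the ranked vector $p$ and the first $N$ samples of a question. Take two observed names with counts $y\ge y'$, and two ranks $k<k'$. The posterior odds of assigning the names to $(k,k')$ rather than to $(k',k)$ are $(p_k/p_{k'})^{y-y'}\ge1$. So the more frequent name has posterior loss at most that of the other. An unobserved name chosen by the policy almost surely belongs to no answer. Hence the vote is optimal.
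\end{proof}

This argument applies to each fixed $p$. In particular, the expected loss $e(p,N)$ of a vote of size $N$ on $p$ is nonincreasing in $N$.

\subsection{Proof of Theorem~\ref{thm:rounds}(i)}\label{app:lower}

The bound $e(nx)$ follows from Proposition~\ref{prop:vanilla}. We prove the bound $(1-o(1))\,e(N_r^*)$.

\textbf{Reduction to one question.} Pick a question of the pool uniformly at random. Its index, the other questions with their sample sequences, and the policy's randomness form a seed independent of it. We obtain a randomized procedure for one question, with the same expected loss and at most $x$ samples in expectation. Let $\tau_j$ be its total number of samples after round $j$, with $\tau_0=0$. These are bounded stopping times, and $\tau_{j+1}$ is known at time $\tau_j$.

\textbf{Change of measure to a tie.} Let $\alpha_+>\alpha_-$ be the names of the top two answers in numerical order, and write their probabilities as $s(1\pm v)/2$. Then $m=s(1-\sqrt{1-v^2})$, and $s$ is a function of $G$. Given $G$, the names in the tail and $\alpha_\pm$, the variable $v$ has a symmetric law $\pi_G$.

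Let $\Q$ be the probability measure under which the law of $G$ is reweighted by $A_G/A$, the names and the seed keep their laws, and samples are drawn with $v=0$. Let $Y_\pm$ count $\alpha_\pm$ among the first $N$ samples, and put
\[
S_N=Y_+-Y_-,\qquad U_N=Y_++Y_-,\qquad \xi_N=S_N/\sqrt{sN}.
\]
With $R_N(v)=(1+v)^{Y_+}(1-v)^{Y_-}$, define
\[
L_N=\frac1{A_G}\int R_N\,d\pi_G,\qquad L_N^\pm=\frac1{A_G}\int_{\pm v>0}m^bR_N\,d\pi_G .
\]
Let $D=+$ if the output is $\alpha_+$, and $D=-$ otherwise. Every wrong output costs at least $m^b$. Let $\rho$ be a bounded stopping time, let $\Psi\ge0$ be known at time $\rho$, and let $E$ be an event known at time $\rho$ on which the procedure has finished. Discarding the part of the dataset where $A_G=0$ gives
\begin{equation}\label{eq:change}
\E\Psi\ge A\,\E_\Q[\Psi L_\rho],\qquad \text{expected loss}\ge A\,\E_\Q\big[L_\rho^{-D}\one_E\big].
\end{equation}

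\begin{lemma}\label{lem:bayes}
For $\Q$-almost every $G$ there is $c_G>0$ such that, for all $N\ge0$ and all data,
\[
L_N\ge c_G(N+1)^{-a},\qquad L_N^\pm\ge c_G(N+1)^{-d}e^{-|S_N|/\sqrt{N+1}}.
\]
Along any sequence of data with $N\to\infty$, $U_N/N\to s$ and $\xi_N\to z$,
\[
\liminf N^aL_N\ge\Lambda(z),\qquad
\liminf N^dL_N^\pm\ge\Lambda^\pm(z):=\frac12\int u^be^{\pm z\sqrt{2u}-u}\,\mu(du).
\]
\end{lemma}

\begin{proof}
For $|v|<1$ we have $R_N(v)=(1-v^2)^{U_N/2}e^{S_N\operatorname{artanh}v}$. By (A3), for all $t\le1$ the set $\{v^2\le t\}$ has $\pi_G$-mass at least $c_G't^a$, and the integral of $m^b$ over it is at least $c_G't^d$.

Take $t=1/(2N+2)$. On this set, $(1-v^2)^{U_N/2}\ge1/2$ and $|\operatorname{artanh}v|\le(N+1)^{-1/2}$. This gives the bound on $L_N^\pm$. For $L_N$, the symmetry of $\pi_G$ replaces the exponential by a hyperbolic cosine, which is at least $1$.

For the limits, substitute $u=Nm$. On $\{\pm v>0\}$, we have $R_N(v)\to e^{\pm z\sqrt{2u}-u}$ uniformly for bounded $u$. By (A3), $N^a$ times the conditional law of $u$ converges vaguely to $A_G\mu$. Restrict the integrals to a bounded range of $u$, and then let that range grow.
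\end{proof}

For any number of rounds, define
\[
\Xi=\sum_{j\ge0}\frac{\tau_{j+1}-\tau_j}{x(\tau_j+1)^a}.
\]
By \eqref{eq:change} and Lemma~\ref{lem:bayes}, $A\,\E_\Q[c_G\,\Xi]\le1$. Hence $\Xi$ is tight under $\Q$. Since the $\tau_j$ are nondecreasing,
\begin{equation}\label{eq:growth}
\tau_{j+1}\le\Xi\,x\,(\tau_j+1)^a\qquad\text{for all }j.
\end{equation}

\textbf{The scale of every round is forced.} It suffices to consider a sequence of budgets along which the loss is $O(x^{-d\sigma_r})$. By \eqref{eq:growth} and $\sigma_{j+1}=1+a\sigma_j$, each $\tau_j/x^{\sigma_j}$ is tight under $\Q$.

The increment of $S$ in round $j$ is conditionally centered, with variance at most $\tau_j-\tau_{j-1}$. Therefore
\[
\E_\Q\frac{|S_{\tau_r}|}{\sqrt{\tau_r+1}}\le\sum_{j=1}^r\E_\Q\frac{|S_{\tau_j}-S_{\tau_{j-1}}|}{\sqrt{\tau_j-\tau_{j-1}+1}}\le r .
\]
The loss bound in \eqref{eq:change} and Lemma~\ref{lem:bayes} now show that $x^{\sigma_r}/(\tau_r+1)$ is tight. Reading \eqref{eq:growth} backward, $x^{\sigma_j}/(\tau_j+1)$ is tight for every $j\ge1$.

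In particular, $\tau_j\to\infty$ and $\tau_{j-1}/\tau_j\to0$ in $\Q$-probability. Apply the law of large numbers and the central limit theorem to round $j$, conditionally on $G$ and the past. We get $U_{\tau_j}/\tau_j\to s$ in probability and, along a subsequence,
\[
\big(\tau_j/x^{\sigma_j},\ \xi_{\tau_j}\big)_{j\le r}\ \Longrightarrow\ (V_j,Z_j)_{j\le r}.
\]
Here $0<V_j<\infty$, and $Z_j$ is standard normal and independent of $(V_1,Z_1,\dots,Z_{j-1},V_j)$.

Define $\gamma_1=\E V_1$ and $\gamma_{j+1}=A\,\E[V_{j+1}V_j^{-a}\Lambda(Z_j)]$. Apply \eqref{eq:change} with $\Psi=\tau_{j+1}-\tau_j$ and $\rho=\tau_j$, and note that $\tau_1$ has the same law under $\P$ and $\Q$. Lemma~\ref{lem:bayes} and Fatou's lemma give
\begin{equation}\label{eq:limit}
\sum_{j=1}^r\gamma_j\le1,\qquad \liminf\,x^{d\sigma_r}\cdot\text{loss}\ \ge\ c_*A\,\E V_r^{-d}.
\end{equation}
For the second inequality we used $\E\min\{\Lambda^+(Z),\Lambda^-(Z)\}=c_*$, which follows from $\E e^{-y|Z|}=2e^{y^2/2}\Phi(-y)$.

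\textbf{H\"older's inequality.} Let $\bar V_j=(\E V_j^{-a\varepsilon_j})^{-1/(a\varepsilon_j)}$, so that $\E V_r^{-d}=\bar V_r^{-d}$. Jensen's inequality gives $\bar V_1\le\gamma_1$. The definition of $\varepsilon_j$ is equivalent to
\begin{equation}\label{eq:eps}
\varepsilon_j=(1-\varepsilon_j)\,a\varepsilon_{j+1}.
\end{equation}
Consequently,
\[
\big(V_j^{-a}\Lambda(Z_j)\big)^{\varepsilon_j}=\big(V_{j+1}V_j^{-a}\Lambda(Z_j)\big)^{\varepsilon_j}\big(V_{j+1}^{-a\varepsilon_{j+1}}\big)^{1-\varepsilon_j}.
\]
Take expectations, using independence on the left and H\"older's inequality on the right. This gives $\bar V_j^{-a\varepsilon_j}J_j\le(\gamma_{j+1}/A)^{\varepsilon_j}\bar V_{j+1}^{-\varepsilon_j}$, that is,
\[
\bar V_{j+1}\le\frac{\gamma_{j+1}\bar V_j^{\,a}}{A\,J_j^{1/\varepsilon_j}}.
\]
The resulting bound on $\bar V_r$ is proportional to $\prod_j\gamma_j^{a^{r-j}}$. Subject to $\sum_j\gamma_j\le1$, this product is largest at $\gamma_j=\beta_j$. Hence $\bar V_r\le N_r^*(x)/x^{\sigma_r}$, and \eqref{eq:limit} completes the proof.\qed

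\subsection{Proof of Theorem~\ref{thm:rounds}(ii)}

For one question, let $N_j$, $z_j$ and $w_j$ be its batch size, score and weight in round $j$, with $w_j=0$ once it is retired. Define
\[
\lambda_j^*=\frac{\beta_{j+1}\,x\,M_j^{a\varepsilon_j}}{AJ_j}.
\]
We first analyze one question when the multipliers are close to these values. We then show that normalizing over the pool produces such multipliers.

\begin{lemma}\label{lem:one}
Run \method{} on a question drawn from $\cD$, with multipliers $\lambda_i$ that may be random but are determined before round $i+1$. Let $j\le r$, and suppose that $|\lambda_i/\lambda_i^*-1|\le\delta_x$ for all $i<j$, where $\delta_x\to0$ is deterministic. Uniformly over such multipliers:
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item if the question reaches round $j$, then $N_j=x^{\sigma_j+o(1)}$;
\item if $j<r$, then $\E w_j\sim AJ_jM_j^{-a\varepsilon_j}$;
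\item if $j=r$, then the expected loss is asymptotic to $c_*AM_r^{-d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Lambda(\ell^{1/4})=x^{o(1)}$ and $\lambda_i^*\asymp x^{1+a\varepsilon_i\sigma_i}$. Part (a) follows by induction.

\emph{An ideal chain.} For independent standard normal variables $Z_i$, put
\[
\tilde N_1=\beta_1x,\qquad
\tilde N_{i+1}=\lambda_i^*\left(\frac{\tilde N_i^a}{\Lambda(\min\{|Z_i|,\ell^{1/4}\})}\right)^{1-\varepsilon_i}.
\]
Again $\tilde N_i=x^{\sigma_i+o(1)}$. By \eqref{eq:eps} and monotone convergence,
\[
\E\tilde N_{i+1}^{-a\varepsilon_{i+1}}\sim(\lambda_i^*)^{-a\varepsilon_{i+1}}J_i\,\E\tilde N_i^{-a\varepsilon_i}.
\]
Also $M_{i+1}=\lambda_i^*(M_i^{a\varepsilon_i}/J_i)^{1/(a\varepsilon_{i+1})}$ by \eqref{eq:M}. Induction gives
\begin{equation}\label{eq:moment}
\E\tilde N_j^{-a\varepsilon_j}\sim M_j^{-a\varepsilon_j}.
\end{equation}

\emph{Which questions matter.} Choose a deterministic $u_x=x^{-\sigma_j+o(1)}$ such that $N_ju_x$ and $\tilde N_ju_x$ always exceed $2\ell^2$. By Lemma~\ref{lem:typical}, questions with $m>u_x$ contribute negligibly to (b) and (c). So do wrong votes on retired questions.

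The set $\{m\le u_x\}$ has mass $x^{-a\sigma_j+o(1)}$. The weight in (b) is at most $x^{a(1-\varepsilon_j)\sigma_j+o(1)}$, and on typical batches the loss in (c) is at most $x^{-b\sigma_r+o(1)}$. In both cases, the product of this bound and the mass is within a factor $x^{o(1)}$ of the claimed value. By \eqref{eq:unclean}, we may therefore ignore questions that are not clean. We may likewise ignore events whose conditional probability given $p$ is $O(x^{-c})$.

\emph{Coupling.} Let $p$ be clean with $m\le u_x$, and let $i<j$. Then $N_im\le x^{-c}$, because $\sigma_i<\sigma_j$. By Lemma~\ref{lem:gauss}, given $p$ and the whole past, $z_i$ is within Kolmogorov distance $O(x^{-c})$ of $|Z|$. In particular, the question is retired in round $i$ with probability $O(x^{-c})$.

The randomized quantile transform now yields independent variables $|Z_i|$, independent of $p$, with $|\Phi(z_i)-\Phi(|Z_i|)|=O(x^{-c})$. On $[0,\ell^{1/4}]$ we have $\varphi\ge x^{-o(1)}$. So the values of $z_i$ and $|Z_i|$, capped at $\ell^{1/4}$, differ by at most $x^{-c+o(1)}$. The bound on $(\log\Lambda)'$ then gives, uniformly,
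\[
N_j=(1+o(1))\,\tilde N_j,\qquad\text{with $\tilde N_j$ independent of $p$.}
\]

\emph{Part (b).} Let $F(u)=\E\,\Lambda(Z+\sqrt{2u})^{\varepsilon_j-1}$. This function is continuous, decreasing and $O(e^{-cu})$. Shifting the Gaussian and using the definition of $\Lambda$ gives
\[
\int F\,d\mu=\E\big[\Lambda(Z)^{\varepsilon_j-1}\Lambda(Z)\big]=J_j .
\]
For fixed $N_j$, the weight is a bounded monotone function of the score. By Lemma~\ref{lem:gauss}, if $N_jm\le2\ell^2$, its conditional mean given $p$ and the past is
\[
N_j^{a(1-\varepsilon_j)}\big(F(N_jm)+O(e^{-c\sqrt\ell})\big).
\]
The error term covers both cutoffs and the normal approximation. If $N_jm>2\ell^2$, both the conditional mean and $F(N_jm)$ are negligible.

Average over $p$ with $\tilde N_j$ fixed, using the monotonicity of $F$ and \eqref{eq:abel}. The result is
\[
\tilde N_j^{-a\varepsilon_j}\big(AJ_j+o(1)+O(\ell^{2a}e^{-c\sqrt\ell})\big).
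\]
Now \eqref{eq:moment} gives (b).

\emph{Part (c).} By Lemmas~\ref{lem:typical} and~\ref{lem:gauss}, the conditional expected loss of the last batch is $m^b\big(\Phi(-\sqrt{2N_rm})+O(x^{-c})\big)$, up to a negligible term. Averaging in the same way gives $(1+o(1))\,c_*A\,\E\tilde N_r^{-d}$. Since $a\varepsilon_r=d$, \eqref{eq:moment} gives (c).
\end{proof}

We now show by induction on $j<r$ that the actual multiplier satisfies $\lambda_j=(1+o(1))\lambda_j^*$ outside an event of negligible probability. Draw in advance an independent sample sequence for every question and round. Suppose the claim holds for all $i<j$.

Fix deterministic values of $\lambda_1,\dots,\lambda_{j-1}$ in the corresponding intervals. With these values the $n$ questions evolve independently, so $\sum w_j$ is a sum of independent, identically distributed terms. By Lemma~\ref{lem:one}, its mean is $(1+o(1))\,nAJ_jM_j^{-a\varepsilon_j}$. The ratio of this mean to the largest possible term is at least
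\[
nx^{-a\sigma_j-o(1)}\ge x^{\eta-o(1)},
\]
because $a\sigma_j\le\sigma_r-1$. By the multiplicative Chernoff bound, the sum is within a factor $1\pm x^{-\eta/3}$ of its mean, except with negligible probability.

Only $x^{O(1)}$ distinct rules arise as the deterministic multipliers vary. Indeed, a weight depends on the triple $(N,Y_{(1)},Y_{(2)})$, which takes $x^{O(1)}$ values. For each triple, $\lfloor\lambda_iw\rfloor$ has $x^{O(1)}$ jumps as a function of $\lambda_i$. A union bound therefore extends the concentration to the actual multipliers. Hence
\[
\lambda_j=\frac{\beta_{j+1}nx}{\sum w_j}=(1+o(1))\,\lambda_j^*,
\]
which completes the induction.

Finally, clip each multiplier to its interval. This changes the algorithm only on an event of negligible probability. Lemma~\ref{lem:one}(c) applies to the clipped algorithm and gives error $(1+o(1))\,e(N_r^*)$. Part (i) gives the matching lower bound.\qed

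\subsection{Proof of Theorem~\ref{thm:rounds}(iii)}

Here $r\ge2$. In each round $j<r$, divide $nx/\ell$ samples equally among the active questions, and retire those with score above $\ell$. In round $r$, divide the remaining budget equally. Return the vote of each question's last batch. Let $N_j$ be the common batch size in round $j$.

Since $n\le x^{O(1)}$, the following two statements hold outside an event of negligible probability. All batches are typical. Also, by the Chernoff bound, for every integer $N\le nx$ at most $\ell^2(1+n(\ell^2/N)^a)$ questions have $m\le2\ell^2/N$. A survivor of round $j$ has $m\le2\ell^2/N_j$, so
\[
N_{j+1}\ge x^{-o(1)}\min\{nx,\ xN_j^a\}.
\]

We also have $(nx)^a\ge nx^{c}$. This is clear for $a\ge1$. For $a<1$ it follows from $n^{1-a}\le x^{(\sigma_r-1)(1-a)}=x^{a-a^r}$. By induction,
\[
N_j\ge x^{-o(1)}\min\{nx,\ x^{\sigma_j}\}.
\]
In particular, $N_r\ge nx^{1-o(1)}$ and $nN_{r-1}^{-a}\le x^{-c}$. So there is a deterministic $u_x$ with $n\,\P(m\le u_x)\le x^{-c}$ such that only questions with $m\le u_x$ reach the last round.

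Fix a question. The event that some \emph{other} question has $m\le u_x$ is independent of it and has probability at most $x^{-c}$. Off this event, the fixed question is either retired with the mode or receives $(1-o(1))nx$ samples in the last round. By the monotonicity of $e(p,\cdot)$, its expected loss is at most
\[
e\big((1-o(1))nx\big)+x^{-c}\,e\big(nx^{1-o(1)}\big)
\]
plus a negligible term. By Proposition~\ref{prop:vanilla}, this is $(1+o(1))\,e(nx)$.\qed

\subsection{Proof of Theorem~\ref{thm:full}}

Put $T=x^{1/(1-a)}$, so that $x=T^{1-a}$. Rescaling the time of a Brownian test by a factor $t$ maps $(\cL,\cC)$ to $(t^{-d}\cL,\ t^{1-a}\cC)$. Hence every test with finite $\cL$ and $\cC$ satisfies
\begin{equation}\label{eq:scaling}
\cL\ge c_*(K/\cC)^{d/(1-a)}.
\end{equation}
If $K$ were zero, rescaling would give tests with both $\cL$ and $\cC$ arbitrarily small. For some $\vartheta\in[1,2]$, they would distinguish $\vartheta$ from $-\vartheta$ with vanishing error and vanishing $\E_\vartheta\tau$. This is impossible, since the relative entropy between the two stopped experiments is $2\vartheta^2\E_\vartheta\tau$. So $K>0$.

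\textbf{Step 1: the lower bound.} Use the reduction and notation of Appendix~\ref{app:lower}. Let $\tau^x$ and $D^x$ be the total sample size and the decision at budget $x$. By Donsker's theorem and compactness, every sequence of budgets has a subsequence along which, under $\Q$,
\[
\Big(\big(S_{\lfloor Tt\rfloor}/\sqrt{sT}\big)_{t\ge0},\ \tau^x/T,\ D^x\Big)\Longrightarrow(W,\tau,D),\qquad\tau\in[0,\infty].
\]
If $t$ is not an atom of $\tau$, the increments of $W$ after $t$ are independent of $\big(W|_{[0,t]},\ \min\{\tau,t\},\ D\one_{\{\tau\le t\}}\big)$, because the corresponding independence holds before the limit. Thus $(\tau,D)$ is a randomized Brownian test. Its law up to time $t$ under drift $\vartheta$ has density $e^{\vartheta W_t-\vartheta^2t/2}$.

The $\nu$-integral of this density is $t^{-a}\Lambda(W_t/\sqrt t)$. For each $t>0$ that is not an atom, apply \eqref{eq:change} with $\rho=\lfloor Tt\rfloor$. Lemma~\ref{lem:bayes} and Fatou's lemma give
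\begin{align*}
\liminf T^a\,\P(\tau^x>Tt)&\ge A\int\P_\vartheta(\tau>t)\,\nu(d\vartheta),\\
\liminf T^d\cdot\text{loss}&\ge A\int\Big(\frac{\vartheta^2}{2}\Big)^b\,\P_\vartheta(\tau\le t,\ D\ne\sgn\vartheta)\,\nu(d\vartheta).
\end{align*}
Integrating the first inequality over $t$ gives $A\cC\le1$. In particular, $\tau$ is $\P_\vartheta$-almost surely finite for $\nu$-almost every $\vartheta$. Letting $t\to\infty$ in the second inequality and using \eqref{eq:scaling} gives
\[
\liminf T^d\cdot\text{loss}\ge A\cL\ge c_*A\,(AK)^{d/(1-a)}.
\]
This is the bound $(1-o(1))\,e(N_\infty^*)$. The bound $e(nx)$ is again Proposition~\ref{prop:vanilla}.

\textbf{Step 2: rounds are necessary.} Suppose a policy with $r=r(x)$ rounds has loss $O(T^{-d})$. Every limiting test then has $\cL<\infty$. This forces $\tau>0$ almost surely, since a decision at time zero does not depend on $\vartheta$, and $(\vartheta^2/2)^b\nu(d\vartheta)$ has infinite mass on each half-line. Hence $T/(\tau_r+1)$ is tight under $\Q$.

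On the other hand, iterating \eqref{eq:growth} gives
\[
\tau_r+1\le\big((\Xi+1)x\big)^{\sigma_r}\le(\Xi+1)^{1/(1-a)}\,T^{1-a^r}.
\]
Since $\Xi$ is tight, $T^{a^r}$ is bounded. That is, $r\ge\log_{1/a}\log x-O(1)$.

\textbf{Step 3: screening.} We now build a procedure for a single question. Fix $q\in(a,1)$ and a small $\delta>0$. We write $o_\delta(1)$ for a quantity that tends to zero when first $x\to\infty$ and then $\delta\to0$. Put
\[
u_k=\delta^{\,q^{-k}},\qquad y_k=u_k^{-(q-a)/(4a)}.
\]
Let $k_*$ be the first index with $Tu_{k_*}\le\delta x$. Then $k_*\le\log_{1/q}\log x+O(1)$. For $k=k_*,\dots,0$, draw a fresh batch of size $N=\lceil Tu_k\rceil$. If its score exceeds $y_k$, stop and return its vote.

We bound the effect of batch $k$, ignoring atypical batches. Suppose first that $y_k\ge\ell$. By Lemma~\ref{lem:typical}, no wrong vote is returned, and survival requires $\theta\sqrt N\le2y_k$.

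Suppose next that $y_k<\ell$. Then $N=Tx^{-o(1)}$, and only questions with $Nm\le2\ell^2$ can survive or receive a wrong vote. By \eqref{eq:unclean}, those that are not clean add at most $x^{1-c}$ to the expected cost and $T^{-d}x^{-c}$ to the loss. For the clean ones $z=|\zeta|$, and \eqref{eq:root} gives $\P(|\zeta-\theta\sqrt N|\ge t)\le4e^{-t^2/8}$. So, given $p$,
\begin{equation}\label{eq:survive}
\P(\text{survive})\le4e^{-(\theta\sqrt N-y_k)_+^2/8},\qquad
\P(\text{stop with a wrong vote})\le4e^{-(\theta\sqrt N+y_k)^2/8}.
\end{equation}

Average over $p$. In both cases, batch $k$ is survived with probability at most $C(y_k^2/(Tu_k))^a$, and it contributes at most $C(Tu_k)^{-d}e^{-y_k^2/8}+T^{-d}x^{-c}$ to the loss. Here $C$ does not depend on $\delta$. Since $u_{k-1}=u_k^q$, the expected cost of screening is at most
\[
x\Big(\delta+C\sum_{k\ge1}u_k^{(q-a)/2}+o(1)\Big)=x\,o_\delta(1).
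\]
Its loss is at most $T^{-d}\big(C\sum_ku_k^{-d}e^{-y_k^2/8}+o(1)\big)=T^{-d}o_\delta(1)$.

If survivors simply return their last vote, then for a small fixed $\delta$ the cost is at most $x$ and the loss is $O(T^{-d})$. Step 1 turns this procedure into a Brownian test with finite $\cL$ and $\cC$. Hence $K<\infty$.

\textbf{Step 4: imitating a Brownian test.} By rescaling, choose a test with $A\cC<1$ and with $\cL$ as close as we wish to $c_*(AK)^{d/(1-a)}$. Consider the grid $t_i=\delta(1+\delta)^i$, ending at its first point above $1/\delta$. Delay stopping to the next grid point, stop at the last grid point in any case, and announce the sign of $X$.

The sign of $X$ is the Bayes decision at any bounded stopping time. So the new test has loss at most $\cL+c_*\delta^d$, and it stops by time $\delta+(1+\delta)\tau$. The Brownian bridges between grid points do not depend on $\vartheta$. The test can therefore be realized by continuation probabilities that are functions of the grid values observed so far.

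Let $\nu_\delta$ have density $\min\{1,\,4e^{-(|\vartheta|\sqrt\delta-y_0)_+^2/8}\}$ with respect to $\nu$. Its total mass is $O((y_0^2/\delta)^a)=o(1/\delta)$. Since this measure is finite, we can approximate the continuation probabilities in $L^1$ by continuous functions, changing the loss and the cost under $\nu_\delta$ by at most $\delta$. Under $\nu_\delta$, the resulting test has loss at most $\cL+o_\delta(1)$ and cost at most $\cC+o_\delta(1)$.

For a survivor of screening, label the two leaders of its last batch $+$ and $-$ at random. Run the test on
\[
\hat X_t=\sqrt{2t}\,\big(\sqrt{Y_+}-\sqrt{Y_-}\big),
\]
where $Y_\pm$ count these two names among the first $\lceil Tt\rceil$ fresh samples. Return the announced name.

Survivors that are not clean have mass $O(T^{-a}x^{-c})$. For fixed $\delta$ each uses $O(T)$ samples, and by typicality either leader has loss $O((\ell^2/T)^b)$. They can therefore be ignored.

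For clean survivors, the leaders are answers $1$ and $2$. By Lemma~\ref{lem:gauss} and the central limit theorem, the grid values of $\hat X$ converge in law to those of $\vartheta t+W_t$, where $\vartheta=\pm\sqrt{2Tm}$. The convergence is uniform for bounded $Tm$. By \eqref{eq:survive}, the survival probability is at most the density of $\nu_\delta$, which also dominates the contribution of large $Tm$. Hence, by \eqref{eq:abel}, the whole procedure satisfies
\[
\text{expected cost}\le x\,\big(A\cC+o_\delta(1)\big),\qquad
\text{expected loss}\le T^{-d}\big(A\cL+o_\delta(1)\big).
\]

\textbf{Step 5: the pool.} Run this procedure independently on all $n$ questions, and abort if the budget would be exceeded. For small $\delta$, the mean cost per question is at most $(1-c)x$. Each question uses $O(T)$ samples, and in case (ii) we have $nx/T\ge x^\eta$. By the Chernoff bound, aborting has negligible probability.

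For fixed parameters, the procedure uses at most $\log_{1/q}\log x+O(1)$ rounds. Let $q$ decrease to $a$, let the test approach optimality, and let $\delta$ tend to zero, all sufficiently slowly as $x\to\infty$. This proves (ii) with the stated number of rounds.

For (iii), apply Theorem~\ref{thm:rounds}(iii) with a finite $r$ such that $\sigma_r>\sigma_\infty-\eta/2$.\qed

\subsection{Proof of Corollary~\ref{cor:oracle}}

Here $c_*=1/(2\sqrt\pi)$ and $\nu(d\vartheta)=d\vartheta/(2\sqrt2)$. The product $\cL\cC$ is invariant under rescaling. So Theorem~\ref{thm:full} gives
\[
\kappa_\infty=K/c_*=4\pi\inf\cL\cC .
\]

\textbf{An explicit test.} We use the mixture method of \citet{robbins70}. Let $h(z)=(1+z^2)e^{z^2/2}$. Stop at the first $t$ with $t^{3/2}h(X_t/\sqrt t)\ge1$, and announce the sign of $X_t$. By time inversion, $B_u=uX_{1/u}$ is a Brownian motion started at $\vartheta$. Define
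\[
H(y,u)=u^{-3/2}h(y/\sqrt u)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\lambda^2e^{\lambda y-\lambda^2u/2}\,d\lambda .
\]
Then $1/\tau$ is the last $u$ with $H(B_u,u)\ge1$. Given $B_u=y$, the process $H(B_{u'},u')$ for $u'\ge u$ is a positive continuous martingale. It tends to zero by the law of the iterated logarithm. Hence its supremum is at least $1$ with probability $\min\{1,H(y,u)\}$.

When $\vartheta$ is distributed according to Lebesgue measure, so is $B_u$. Therefore
\[
2\sqrt2\,\cC=\int_{\mathbb R}\int_0^\infty\big(1-t^{3/2}h(z)\big)_+\,t^{-1/2}\,dt\,dz=\frac32\int_{\mathbb R} h(z)^{-1/3}\,dz\le\frac32(2\pi)^{2/3}.
\]
The last step is H\"older's inequality, with $\int(1+z^2)^{-1}dz=\pi$ and $\int e^{-z^2/4}dz=2\sqrt\pi$.

Let $u_0$ be the first zero of $B$. If $H(B_u,u)<1$ for all $u\ge u_0$, the decision is correct. Otherwise, reflecting $B$ after $u_0$ shows that it is wrong with probability $1/2$. The density of $u_0$ is $|\vartheta|(2\pi u^3)^{-1/2}e^{-\vartheta^2/(2u)}$, whose integral over $\vartheta$ is $2(2\pi u)^{-1/2}$. Thus
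\[
2\sqrt2\,\cL=\int_0^\infty(2\pi u)^{-1/2}\min\{1,u^{-3/2}\}\,du=\frac3{\sqrt{2\pi}} .
\]
Multiplying the two results gives $\kappa_\infty\le\frac{9\pi}4(2\pi)^{1/6}$.

\textbf{The oracle.} Fix $\lambda>0$, and let $f(u)=\min_{t\ge0}\{\Phi(-\sqrt{2ut})+t\}$. Consider clean questions for which $u=mx^2/\lambda$ lies in a bounded set. Lemma~\ref{lem:gauss} and the monotonicity of $e(p,\cdot)$ give, uniformly,
\[
\inf_{N\ge0}\big\{e(p,N)+\lambda N/x^2\big\}\ge f(u)-o(1).
\]
Average over $p$, and let the bounded set grow. With $I=\int f\,d\mu$, every oracle satisfies
\[
\liminf\,x\cdot\text{loss}\ge AI\sqrt\lambda-\lambda .
\]
The best choice of $\lambda$ gives $A^2I^2/4$. So the oracle's error is at least $(\pi I^2-o(1))\,e(x)^2$.

To compute $I$, write $u=\vartheta^2/2$ with $\vartheta>0$. Then $d\mu=d\vartheta/\sqrt2$ and
\[
f=\min_{z\ge0}\big\{\Phi(-z)+z^2/\vartheta^2\big\}.
\]
The minimizer solves $\vartheta^2=2z/\varphi(z)$. By the envelope theorem, $df/d\vartheta=-2z^2/\vartheta^3$. Integration by parts gives $\int f\,d\vartheta=2\int z^2\vartheta^{-2}\,d\vartheta$, so the two terms of $f$ have equal integrals. A second integration by parts gives
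\[
\int_0^\infty\Phi(-z)\,d\vartheta=\int_0^\infty\sqrt{2z\varphi(z)}\,dz=2\,\Gamma(\tfrac34)\,(2\pi)^{-1/4}.
\]
Hence $I=2\sqrt2\,\Gamma(\frac34)(2\pi)^{-1/4}$, and $\pi I^2=4\sqrt{2\pi}\,\Gamma(\frac34)^2=\kappa_{\mathrm{or}}$.\qed

\end{document}
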